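# Dithering Minimizers without Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Teuber, Steidl, Gwosdek, Schmaltz and Weickert obtain halftones by minimizing the difference of an attraction and a repulsion term. For one-dimensional weights in $[0,1]$ whose sum is the number of points, they determined all minimizers by subdifferential calculus. We prove this theorem in full from the inequality $|y|\ge\pm y$. One choice of signs makes the attraction cancel the repulsion up to a constant, and the equality case is the set of minimizers. In two dimensions, we derive their lower bound for concave increasing potentials from one triangle inequality. For such potentials, the functional is coercive exactly when the potential is unbounded.

## 1 Introduction

Halftoning represents a gray value image by black dots whose density imitates its tones. Following the electrostatic model of Schmaltz et al. [12], Teuber et al. [13] let the dots minimize a functional in which they are attracted by the image and repel each other. Their main result [13, Theorem 3.1] describes all minimizers in one dimension: the $k$-th dot sits where the accumulated weight passes $k-\frac12$. Up to normalization, the same functional defines the *support points* of Mak and Joseph [11].

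We know of two approaches to this result. The first uses *subgradients*. After the points are ordered, the repulsion becomes linear, an identity which goes back at least to Baxter [1], see also [2]. The problem then splits into scalar convex problems, which are solved in [13] by Fermat's rule. The most concise version we know is due to Li [10, Proposition 2.1], who treats general distributions and states the required subgradient intervals. A detailed computation of such intervals was given by Duong et al. [3, Lemma 4.3].

The second approach uses the *Cramér distance*. Up to constants, the functional is the squared $L_2$ distance of two distribution functions, see [3, Section 4]. Lhéritier and Bondoux [9] showed that this distance is minimized by the midpoint quantiles. Kennan [7] had obtained the same points for a related distance.

The proof given here needs neither an optimality condition nor the Cramér identity. We bound the attraction from below by an affine function whose linear part is exactly the repulsion, and read off the equality case. The ingredients are classical. We keep the ordering step of [1, 13], and we write the attraction in terms of the quantile function as in [3, 6]. Proofs without calculus that the median minimizes the absolute deviation are well known, see [5]. Our signs are the dual variables of the quantile problem of Koenker and Bassett [8], see [4], although no duality theory will be used. The contribution of this note is the resulting short proof, not the formula for the minimizers. None of the cited results is needed in the proofs.

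Section 2 fixes the notation. Section 3 proves the main theorem and compares the argument with the earlier ones. Section 4 shortens the proof of the two-dimensional result [13, Theorem 4.2] and supplies two hypotheses without which that result fails. Section 5 contains conclusions.

## 2 General Problem

Let $\Gamma$ be the grid $\{1,\dots,n\}$ in one dimension or $\{1,\dots,n_x\}\times\{1,\dots,n_y\}$ in two dimensions, and let $w:\Gamma\to[0,1]$ be the weights. As in both theorems of [13] under consideration, the number of points is
$$m:=\sum_{z\in\Gamma}w(z)\in\mathbb N=\{1,2,\dots\}.$$
For a potential $\varphi:[0,\infty)\to\mathbb R$ and positions $p=(p_k)_{k=1}^m$, set
$$E_\varphi(p):=\underbrace{\sum_{k=1}^m\sum_{z\in\Gamma}w(z)\,\varphi(|p_k-z|)}_{F_\varphi(p)}-\underbrace{\sum_{k<l}\varphi(|p_k-p_l|)}_{G_\varphi(p)},\tag{1}$$
where $|\cdot|$ is the Euclidean norm. For $\varphi(s)=s$ we write $E=F-G$.

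## 3 One-dimensional Problem

Since $E$ is invariant under permutations of the points, it suffices to consider *ordered* vectors, $p_1\le\dots\le p_m$. On these, $G$ agrees with the linear function
$$L(p):=\sum_{k<l}(p_l-p_k)=\sum_{k=1}^m(2k-1-m)\,p_k,\tag{2}$$
in which $p_k$ occurs $k-1$ times with a plus sign and $m-k$ times with a minus sign. The problem is posed in [13] in the two forms
$$\operatorname*{argmin}_{p_1\le\dots\le p_m}E(p)\qquad\text{and}\qquad\operatorname*{argmin}_{p\in\mathbb R^m}\big(F(p)-L(p)\big).\tag{3}$$
We solve both at once, without assuming that they are equivalent. Let $a_0:=0$ and $a_r:=w(1)+\dots+w(r)$ for $r=1,\dots,n$.

**Theorem 3.1. (All minimizers in 1D, [13, Theorem 3.1])**

*Suppose that the weights $w(1),\dots,w(n)\in[0,1]$ have sum $m\in\mathbb N$. Then $\hat p$ solves either problem in (3) if and only if, for every $k=1,\dots,m$,*
$$\begin{aligned}
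&\hat p_k=r&&\text{when } a_{r-1}<k-\tfrac12<a_r,\\
&\hat p_k\in[r,r+s]&&\text{when } a_{r-1}<k-\tfrac12=a_r=\dots=a_{r+s-1}<a_{r+s},\quad s\ge1.
\end{aligned}\tag{4}$$
*Moreover:*

- i) *Every solution belongs to $[1,n]^m$.*
- ii) *If all weights are less than $1$, every solution has pairwise distinct entries.*
- iii) *There is always a solution with pairwise distinct integer entries.*

**Proof:** Lay the weights end to end on $(0,m]$ and label each piece by its grid point:
$$x(t):=r\quad\text{for } t\in(a_{r-1},a_r].$$
This step function is nondecreasing and left-continuous, and it takes the value $r$ on an interval of length $w(r)$. Put $t_k:=k-\frac12$. By $|y|\ge\pm y$, every $p\in\mathbb R^m$ satisfies
$$F(p)=\sum_{k=1}^m\int_0^m|p_k-x(t)|\,dt\;\ge\;\sum_{k=1}^m\left(\int_0^{t_k}\big(p_k-x(t)\big)\,dt+\int_{t_k}^m\big(x(t)-p_k\big)\,dt\right)=L(p)+C\tag{5}$$
with $C$ independent of $p$, because the coefficient of $p_k$ is $t_k-(m-t_k)=2k-1-m$. Equality holds if and only if all integrands on the right are nonnegative, that is,
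$$x(t_k)\le p_k\le x(t_k+),\qquad k=1,\dots,m,\tag{6}$$
where $x(t+)$ is the limit from the right. Such vectors exist, and they are ordered since $x(t_k+)\le x(t_{k+1})$. Hence they are exactly the solutions of both problems in (3).

Condition (6) is (4): the pair $(x(t_k),x(t_k+))$ equals $(r,r)$ in the first line of (4) and $(r,r+s)$ in the second.

i) All values of $x$ lie in $[1,n]$.

ii) If $\hat p_k=\hat p_{k+1}$, then (6) forces $x$ to be constant on $(t_k,t_k+1]$, so some weight is at least $1$.

iii) Take $\hat p_k:=x(t_k)$. These integers are distinct, because a half-open interval $(a_{r-1},a_r]$ of length at most $1$ contains at most one $t_k$. $\square$

For example, $w=(\frac12,0,\frac34,\frac34)$ gives $m=2$, and $x$ takes the values $1,3,4$ on $(0,\frac12]$, $(\frac12,\frac54]$, $(\frac54,2]$. Looking at $t_1=\frac12$ and $t_2=\frac32$, we find $\hat p_1\in[1,3]$ and $\hat p_2=4$.

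**Remark 3.2. (Comparison with earlier proofs)**

The proofs in [10, 13] share the identity (2) with ours. After it, they rely on the subdifferential of the absolute value, a rule for the subdifferential of a sum or an integral, and Fermat's rule. The resulting inclusion must then be solved for $\hat p_k$ to reach (4). All these steps are replaced by (5), whose equality case (6) is already solved for $\hat p_k$. Li's proof takes only a few lines in print because the subgradient computation is left to the reader. Our gain over it lies in the steps and prerequisites removed, rather than in printed length.

The Cramér approach first has to establish the identity between $E$ and a distance of distribution functions, and then has to minimize that distance. Neither step occurs here.

**Remark 3.3. (Continuous setting)**

The derivation of (6) does not depend on the grid. Replace the weights by a positive measure $\mu$ on $\mathbb R$ with mass $m$ and finite first moment, and let
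$$x(t):=\min\{y:\mu((-\infty,y])\ge t\},\qquad 0<t<m.$$
Then $x(t)\le y$ if and only if $t\le\mu((-\infty,y])$, so $x$ maps the Lebesgue measure on $(0,m)$ to $\mu$. Thus (5) and (6) hold unchanged, and the ordered minimizers are characterized by
$$\mu((-\infty,\hat p_k))\le k-\tfrac12\le\mu((-\infty,\hat p_k]),\qquad k=1,\dots,m.$$
This is the one-dimensional characterization in [10, Proposition 2.1]. It includes the continuous model in [13, Section 3].

## 4 Two-dimensional Problem

In the plane, the repulsion can again be compared directly with the attraction. We use the standard device of averaging a triangle inequality over its intermediate point. Recall that $E_\varphi$ is *coercive* if $E_\varphi(p)\to\infty$ as $\|p\|\to\infty$.

**Theorem 4.1. (Growth of the 2D functional, cf. [13, Theorem 4.2])**

*Suppose that the weights have sum $m\in\mathbb N$, and let $\varphi:[0,\infty)\to\mathbb R$.*

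- i) *For concave nondecreasing $\varphi$, the functional $E_\varphi$ is bounded from below. It is coercive if and only if $\varphi$ is unbounded.*
- ii) *If $m\ge2$ and $\varphi(s)/s^\alpha\to c\in(0,\infty)$ as $s\to\infty$ for some $\alpha>2$, then $\inf E_\varphi=-\infty$.*
- iii) *If $m\ge2$ and $\varphi(s)=s^2$, then $E_\varphi$ fails to be coercive.*

**Proof:** i) Adding a constant to $\varphi$ changes $E_\varphi$ by a constant, so assume $\varphi(0)=0$. The increments of a concave function are nonincreasing, which gives $\varphi(a+b)-\varphi(b)\le\varphi(a)$ for $a,b\ge0$. By monotonicity and the triangle inequality,
$$\varphi(|p_k-p_l|)\le\varphi(|p_k-z|)+\varphi(|p_l-z|).$$
Multiply by $w(z)$ and sum over $z\in\Gamma$ and $k<l$. This yields $mG_\varphi\le(m-1)F_\varphi$. Since $\varphi\ge0$, we obtain
$$0\le\tfrac1mF_\varphi\le E_\varphi\le F_\varphi.\tag{7}$$
If $\varphi$ is bounded, then so is $E_\varphi$. Otherwise, fix $z$ with $w(z)>0$. Then $F_\varphi(p)\ge w(z)\,\varphi(\max_k|p_k-z|)\to\infty$ as $\|p\|\to\infty$, and (7) gives coercivity.

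ii) For $q\in\mathbb R^2$ and $p=(q,-q,0,\dots,0)$ we have
$$E_\varphi(p)=\sum_{z\in\Gamma}w(z)\big(\varphi(|q-z|)+\varphi(|q+z|)\big)-2(m-2)\varphi(|q|)-\varphi(2|q|)+C'\tag{8}$$
with $C'$ independent of $q$. Hence $E_\varphi(p)/|q|^\alpha\to c\,(4-2^\alpha)<0$ as $|q|\to\infty$.

iii) For $\varphi(s)=s^2$, the identity $|q-z|^2+|q+z|^2=2|q|^2+2|z|^2$ shows that (8) does not depend on $q$. $\square$

**Remark 4.2. (Necessity of the added hypotheses)**

The statement in [13] requires neither that $\varphi$ be unbounded in i) nor that $m\ge2$ in ii) and iii). Both conditions are needed. A bounded potential, such as $1-e^{-s}$ or a member of the last family in [13, Remark 4.3], gives a bounded functional. For $m=1$ there is no repulsion, so $\varphi(s)=s^\alpha$ gives a nonnegative coercive functional for every $\alpha>0$. The limit in ii) makes precise the growth condition as it is used in the proof in [13].

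## 5 Conclusions

The one-dimensional theorem of Teuber et al., including ties and vanishing weights, follows from the equality case of the single estimate (5). The same estimate covers every positive measure on the line with mass $m$ and finite first moment. In two dimensions, the comparison (7) settles boundedness from below and coercivity for concave nondecreasing potentials. It does not locate the minimizers, since the exact cancellation in (5) relies on the order of the real line.
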